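# The cost of adapting confidence intervals to individual functions under smoothness and shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for $f(0)$ are studied in the Gaussian white noise model on $[-\frac12,\frac12]$, at a fixed confidence level above one half. Cai, Low and Xia showed that over the monotone functions, and over the convex functions, a single interval has the smallest possible expected length at every function, up to a constant factor. This property is shown to fail by a power of $n$ once a Lipschitz bound of noninteger order $\beta>1$ is imposed, with or without the shape constraint. For $1<\beta<2$ the loss is at least $n^{1/10}$, and over the full Lipschitz class this loss is attained, both up to logarithmic factors. Over the full Lipschitz class the loss stays bounded if and only if $\beta<1$ or $\beta$ is an integer.

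## 1. Introduction

A confidence interval must cover throughout a parameter space, but its length matters at the one function that generated the data. A demanding form of adaptation therefore asks that the interval be nearly as short, at each function, as the best valid interval designed for that function alone.

Suppose that one observes
$$dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad -\tfrac12\le t\le\tfrac12,$$
with $W$ a standard Brownian motion. Fix $0<\alpha<\frac12$. Let $\mathcal I_\alpha(\mathcal F)$ consist of the intervals that cover $f(0)$ with probability at least $1-\alpha$ for every $f\in\mathcal F$, and write $L(\mathrm{CI})$ for length. The benchmark of Cai, Low and Xia (2013), and the cost of adapting to it, are
$$L^*_\alpha(f,\mathcal F)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)}E_fL(\mathrm{CI}),\qquad R_n(\mathcal F)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)}\ \sup_{f\in\mathcal F}\frac{E_fL(\mathrm{CI})}{L^*_\alpha(f,\mathcal F)}.$$
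Those authors proved that $R_n$ is bounded, for $\alpha\le0.2$, over the nondecreasing functions $\mathcal F_m$ and over the convex functions $\mathcal F_c$. Related work under shape constraints, such as Hengartner and Stark (1995), Dümbgen (2003) and Kwon and Kwon (2020), evaluates length under smoothness conditions.

The other standard parameter spaces are the Lipschitz classes. Write $\beta=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, and let
$$\Lambda(\beta,M)=\{f:\ |f^{(k)}(s)-f^{(k)}(t)|\le M|s-t|^\gamma\text{ for all }s,t\}.$$
Here there is a valid interval of fixed length $O(n^{-\beta/(2\beta+1)})$ [Donoho (1994)]. This rate cannot be improved at interior functions [Low (1997), Cai and Low (2004)], and Armstrong and Kolesár (2018) showed that at sufficiently smooth functions even the constant can hardly be improved. Cai, Low and Xia contrast the two situations: the benchmark has constant order in the interior of a Lipschitz class, whereas under their shape constraints it varies and can be attained.

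These results do not determine $R_n(\Lambda(\beta,M))$, since the supremum includes functions on the boundary of the class. Nor do they say whether adaptation under a shape constraint survives an added smoothness bound. Other known obstructions concern different questions. Cai and Low (2004, Section 5) exhibit a cost that grows with the number of spaces in a finite union, and Armstrong (2015) finds an iterated logarithm in one-sided adaptive testing.

We show that for noninteger $\beta>1$ a third situation arises: the benchmark varies, but every valid interval misses it somewhere by a power of $n$. When $1<\beta<2$, there are increasing convex functions in $\Lambda(\beta,M)$ each of which admits a valid interval of expected length $O(n^{-1/2})$. Yet no valid interval improves on $n^{-2/5}$ at all of them, apart from logarithmic factors. We also construct an interval showing that, for $1<\beta<2$ and large $n$,
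$$c\,n^{1/10}(\log n)^{-8/5}\le R_n(\Lambda(\beta,M))\le C\,n^{1/10}(\log n)^{2/5}.\tag{1}$$
The exponent is the same throughout this range, although the cost is bounded at $\beta=1$ and at $\beta=2$.

The explanation is that a Lipschitz bound of fractional order is not a local constraint. It can hold with equality between distant points while being slack at short range. Observations far from the origin then carry information on $f(0)$. An interval designed for one function can use the locations of these equalities, but the locations can be made statistically invisible.

Section 2 gives the lower bounds and the functions behind them. Section 3 constructs intervals over the full Lipschitz class. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Benchmark and lower bounds on the cost of adaptation

Throughout, $\varepsilon=n^{-1/2}$ and $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. The positive constants $c,C$, and the meaning of "large $n$", depend only on $\alpha,\beta,M$.

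### 2.1. Benchmark and lower bounds

The local modulus of continuity is
$$\omega(\varepsilon,f,\mathcal F)=\sup\{|g(0)-f(0)|:\ g\in\mathcal F,\ \|g-f\|_2\le\varepsilon\}.$$
For convex $\mathcal F$, Theorem 1 and Lemma 1 of Cai and Low (2004), applied to $\{f\}\subset\mathcal F$, give
$$(\tfrac12-\alpha)\,\omega(z_\alpha\varepsilon,f,\mathcal F)\le L^*_\alpha(f,\mathcal F)\le(4+9/z_{\alpha/2})\,\omega(z_{\alpha/2}\varepsilon,f,\mathcal F).$$
Convexity also gives $\omega(x\varepsilon,f,\mathcal F)\le x\,\omega(\varepsilon,f,\mathcal F)$ for $x\ge1$. Hence
$$c\,\omega(\varepsilon,f,\mathcal F)\le L^*_\alpha(f,\mathcal F)\le C\,\omega(\varepsilon,f,\mathcal F).\tag{2}$$

The lower bounds apply to every class with
$$\mathcal F_m\cap\mathcal F_c\cap\Lambda(\beta,M)\subseteq\mathcal F\subseteq\Lambda(\beta,M).\tag{3}$$
This includes the classes $\mathcal F_m\cap\Lambda(\beta,M)$ and $\mathcal F_c\cap\Lambda(\beta,M)$ of Cai, Low and Xia (2013, Section 5.1).

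**Theorem 1.** *Let $1<\beta<2$ and let $\mathcal F$ satisfy (3). For large $n$ there is a finite set $\mathcal G_n\subset\mathcal F$ such that*
$$\max_{f\in\mathcal G_n}L^*_\alpha(f,\mathcal F)\le Cn^{-1/2},\qquad \inf_{\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)}\ \max_{f\in\mathcal G_n}E_fL(\mathrm{CI})\ge c\,n^{-2/5}(\log n)^{-8/5}.$$
*Consequently $R_n(\mathcal F)\ge c\,n^{1/10}(\log n)^{-8/5}$.*

A polynomial loss persists at every higher noninteger order.

**Theorem 2.** *Let $\beta=k+\gamma$ with $k\ge2$ and $0<\gamma<1$, let $\mathcal F$ satisfy (3), and put $\xi=1/\{(4k+2)(2\beta+1)\}$. For large $n$ there is a finite set $\mathcal G_n\subset\mathcal F$ such that*
$$\max_{f\in\mathcal G_n}L^*_\alpha(f,\mathcal F)\le Cn^{-\beta/(2\beta+1)-\xi},\qquad \inf_{\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)}\ \max_{f\in\mathcal G_n}E_fL(\mathrm{CI})\ge c\,n^{-\beta/(2\beta+1)}(\log n)^{-2}.$$
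*Consequently $R_n(\mathcal F)\ge c\,n^{\xi}(\log n)^{-2}$.*

Dividing the data by $M$ replaces $n$ by $nM^2$. From now on we take $M=1$ and write $\Lambda(\beta)=\Lambda(\beta,1)$.

### 2.2. Examples of least favorable functions

Let $k\ge1$ and $0<\gamma<1$. We first build a $k$th derivative that meets the Lipschitz bound with equality on a prescribed set of pairs. The pairs are nested, as in optimal transport on the line with concave cost [McCann (1999)].

Let $J=[\frac5{16},\frac12]$, and let $T$ be a strictly decreasing Lipschitz map of $J$ onto an interval $I\subset[-\frac1{16},\frac1{16}]$. Define $F_0$ on $I\cup J$ by
$$F_0(t)=2+\gamma\int_{5/16}^t(x-T(x))^{\gamma-1}dx,\qquad F_0(T(t))=F_0(t)-(t-T(t))^\gamma,\qquad t\in J.$$
For $s\in I$ and $t\in J$, the slack in the Lipschitz bound is
$$D(s,t)=(t-s)^\gamma-F_0(t)+F_0(s).$$

**Lemma 1.**

(i) *On each of $I$ and $J$, the difference quotients of $F_0$ lie in $[\gamma,\gamma4^{1-\gamma}]$. Also $F_0\ge1$ and $\min_JF_0-\max_IF_0\ge\frac14$.*

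(ii) *For $u,t\in J$,*
$$0\le c\int_u^t\{T(u)-T(x)\}\,dx\le D(T(u),t)\le C\int_u^t\{T(u)-T(x)\}\,dx.$$

(iii) *Let $\zeta$ on $I$ and $\eta$ on $J$ be bounded in absolute value by $\frac18$ and have $\gamma$-Hölder constants at most $1-\gamma$. Suppose that $D(s,t)+\zeta(s)+\eta(t)\ge0$ on $I\times J$. Let $G$ equal $F_0+\zeta$ on $I$ and $F_0-\eta$ on $J$, and extend it linearly between them and as a constant to the left of $I$. Then $G\in\Lambda(\gamma)$.*

Next we hide some of the equalities. Let $J_1,J_2,J_3$ be the consecutive thirds of $J$. Divide $J_2$ into $N=N_1^2$ cells $C_1,\dots,C_N$ of length $\ell=1/(16N)$, grouped into $N_1$ blocks of $N_1$ consecutive cells.

Fix a Lipschitz function $\psi\le1$ that is supported in $[0,1]$, equals $1$ on a subinterval, and is orthogonal to polynomials of degree less than $k$. A multiple of the $k$th finite difference of a narrow trapezoid will do. Let $\psi_i$ be its copy rescaled to $C_i$, and call the image of that subinterval the *plateau* of $C_i$. The $k$-fold primitive $\Psi_i$ of $\psi_i$ is supported in $C_i$, and $\|\Psi_i\|_2$ is a constant multiple of $\ell^{k+1/2}$.

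For $\theta=(\theta_2,\dots,\theta_{N-1})\in[0,1]^{N-2}$, put
$$\eta_\theta=\Theta\Big\{\chi_0-\sum_{i=2}^{N-1}(1-\theta_i)\psi_i\Big\}.$$
The amplitude $\Theta$ and the function $0\le\chi_0\le1$ are specified below, and $\chi_0=1$ on $C_2,\dots,C_{N-1}$. Thus $\eta_\theta\ge0$. On $C_i$, for $2\le i\le N-1$, we have $\eta_\theta\ge\Theta\theta_i$, with equality on the plateau.

Let $f_\theta$ be the $k$-fold primitive, starting at $-\frac12$, of the function $G$ in Lemma 1(iii) with $\eta=\eta_\theta$ and $\zeta=0$. Then
$$f_\theta=f_{\mathbf 0}-\Theta\sum_i\theta_i\Psi_i,\tag{4}$$
so all the $f_\theta$ have the same value at $0$.

To move this value, fix a smooth function $v_0$ with $|v_0^{(k)}|\le1$ that vanishes outside $[-\frac23,\frac23]$, equals a positive constant on $[-\frac13,\frac13]$, and is nondecreasing on the negative axis. Put
$$q=\lceil\log n\rceil,\qquad b=\frac{\Theta}{4q^2},\qquad v(s)=b\,\ell^kv_0(s/\ell),\qquad \lambda=\frac{\Theta\|\Psi_i\|_2}{\varepsilon}.$$
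In both examples $N_1$ is the smallest positive integer for which $\lambda^2\le e^{-3}q$.

**Example 1** ($k=1$). Let $T(\frac7{16})=0$ and $-T'=16\ell$ on $J_2$. On each of $J_1$ and $J_3$, let $-T'$ be the distance to the nearer endpoint of that interval. With $r=2^{-10}$, the images of $J_1,J_2,J_3$ are $[\ell,\ell+r]$, $[0,\ell]$ and $[-r,0]$.

Let $\chi_0(t)=\min\{1,\operatorname{dist}(t,J_2^c)/\ell\}$ and $\Theta=c_1\ell$. The constant $c_1$ is chosen so that every $\eta_\theta$ has Lipschitz constant at most $\gamma(1-\gamma)$. Then
$$\ell\asymp(\log n/n)^{1/5},\qquad v(0)\asymp\ell^2/q^2\asymp n^{-2/5}(\log n)^{-8/5}.$$
Only the partners of the short interval $[0,\ell]$ are hidden. This keeps the benchmark parametric while leaving room for the perturbation $v$.

**Example 2** ($k\ge2$). Put $r=\ell^{2k/(2k+1)}$, and let $T$ be the decreasing affine map taking $J_2$ onto $[-r,r]$. Let $\chi_0=1$ on $J$ and $\Theta=c_1\ell^\gamma$, with $c_1$ chosen so that every $\eta_\theta$ has $\gamma$-Hölder constant at most $1-\gamma$. Then
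$$\ell\asymp(\log n/n)^{1/(2\beta+1)},\qquad v(0)\asymp\ell^\beta/q^2\ge c\,n^{-\beta/(2\beta+1)}(\log n)^{-2}.$$
The first two derivatives of $f_\theta$ and $v$ are uniformly bounded. We add one large fixed multiple of $(1+t)^2$ to all the $f_\theta$, which makes $f_\theta$ and $f_\theta+v$ increasing and convex. This changes $k$th derivatives by at most a constant.

Call $\theta$ *good* if every block contains at least $N_1/2$ indices with $\theta_i=0$.

**Proposition 1.** *In both examples the following hold for large $n$.*

(i) *Every $f_\theta$ lies in $\mathcal F_m\cap\mathcal F_c\cap\Lambda(\beta)$. So does $f_\theta+v$ whenever $\min_i\theta_i\ge1/(4q^2)$.*

(ii) *If $\theta$ is good, then $\omega(\varepsilon,f_\theta,\Lambda(\beta))\le C\varepsilon r^{-1/2}$.*

It remains to confuse good vectors with vectors bounded away from zero. We use moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Juditsky and Nemirovski (2002) applied that method to positivity constraints, and Wu and Yang (2019) used Chebyshev polynomials to hide an atom at zero. The next lemma is a version of their constructions.

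**Lemma 2.** *For each integer $q\ge1$ there are finitely supported probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[1/(4q^2),1]$, with $\nu_0\{0\}\ge\frac34$, that have the following property. If $\lambda^2\le e^{-3}q$, the mixtures $\int N(\lambda x,1)\,\nu_0(dx)$ and $\int N(\lambda x,1)\,\nu_1(dx)$ are within $e^{-q}$ in total variation.*

## 3. Confidence procedures

In this section coverage is required over the full class $\Lambda(\beta)$.

### 3.1. Construction

For $1<\beta<2$ we use a multiresolution confidence region of the kind studied by Davies, Kovac and Meise (2009). Let $\tau=3\sqrt{\log n/n}$, and let $\mathcal D$ consist of the dyadic subintervals of $[-\frac12,\frac12]$ of length at least $1/n$. Put
$$\widehat{\mathcal C}=\Big\{g\in\Lambda(\beta):\ \Big|\int_UdY-\int_Ug\Big|\le\tau|U|^{1/2}\text{ for all }U\in\mathcal D\Big\}.$$
Define $\mathrm{CI}_1$ as the closure of $\{g(0):g\in\widehat{\mathcal C}\}$. An empty interval has length zero.

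Integer $\beta$ calls for a construction without logarithmic loss. Let $S_p(t)=(-t)_+^{p-1}/(p-1)!$, with $S_1=1_{\{t<0\}}$. Fix a smooth function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $0<r\le\frac12$, a real number $y$ and a polynomial $Q$ of degree less than $p$, integration by parts gives
$$\int\chi(t/r)\{Q(t)+yS_p(t)\}\,h^{(p)}(t)\,dt=y\,h(0)+\int Kh.\tag{5}$$
Here $K$ is $(-1)^p$ times the $p$th derivative of the weight away from $0$. It is supported in $\{r/2\le|t|\le r\}$. By scaling, $\|K\|_2=O(r^{-1/2})$ when $|y|\le1$ and $Q=O(r^{p-1})$ on $[-r,r]$.

Take $p=\beta$ and $r=2^{-j}$, $j\ge1$. As $Q$ and $y$ vary, the kernels $K$ form a space of dimension at most $\beta+1$. Let $\Pi_j$ be the orthogonal projection onto it. These spaces are orthogonal for different $j$. Put $\sigma_j=2^{j/2}\varepsilon$ and
$$\omega_j(f)=\sup\{|g(0)-f(0)|:\ g\in\Lambda(\beta),\ \|\Pi_j(g-f)\|_2\le\varepsilon\}.$$
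Let $\hat f_j$ be the first member of a fixed countable dense subset of $\Lambda(\beta)$ that minimizes $\|\Pi_j\,dY-\Pi_jg\|_2$ to within $\varepsilon$. For constants $t_1,t_2$, define
$$\hat\jmath=\min\{j\ge1:\ \omega_j(\hat f_j)\le t_1\sigma_j\},\qquad \mathrm{CI}_2=\big[\hat f_{\hat\jmath}(0)-t_1t_2\sigma_{\hat\jmath},\ \hat f_{\hat\jmath}(0)+t_1t_2\sigma_{\hat\jmath}\big].$$
The idea of stopping at the first acceptable scale, using independent statistics, comes from the monotone procedure of Cai, Low and Xia (2013).

### 3.2. Analysis of the confidence intervals

Both analyses begin with the dual form of the modulus, a separation argument in the manner of Donoho (1994).

**Lemma 3.** *Let $p$ be an integer with $1\le p\le\beta$. Let $f\in\Lambda(\beta)$, $a=\omega(\varepsilon,f,\Lambda(\beta))$ and $\kappa=a/\varepsilon$. Then $\kappa\ge1$, and there are functions $A_+,A_-$ that vanish at both ends of $[-\frac12,\frac12]$ and satisfy*
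$$\|(A_\pm\mp S_p)^{(p)}\|_2\le\kappa,\qquad \int A_\pm\,(g^{(p)}-f^{(p)})\le a\quad\text{for all }g\in\Lambda(\beta).$$
*The derivatives are weak derivatives on the whole interval.*

The singularities cancel in $B=A_++A_-$, but we shall see that $B$ cannot be negligible near $0$ when $a$ is small. For $1<\beta<2$ this forces a whole interval of points to be nearly saturated with the origin, and $\widehat{\mathcal C}$ exploits that interval.

**Theorem 3.** *Let $1<\beta<2$. For large $n$, $\mathrm{CI}_1\in\mathcal I_\alpha(\Lambda(\beta))$ and*
$$E_fL(\mathrm{CI}_1)\le C\,n^{1/10}(\log n)^{2/5}\,L^*_\alpha(f,\Lambda(\beta))\quad\text{for all }f\in\Lambda(\beta).$$

For integer $\beta$ the constraint is local, and $B$ can be replaced by a polynomial.

**Lemma 4.** *Let $\beta$ be a positive integer. There is a constant $C_0\ge3$ such that, for every $f\in\Lambda(\beta)$, the inequality $\sigma_j\ge C_0\,\omega(\varepsilon,f,\Lambda(\beta))$ implies $\omega_j(f)\le C_0\sigma_j$.*

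**Theorem 4.** *Let $\beta$ be a positive integer. There are $t_1,t_2$, depending only on $\alpha$ and $\beta$, for which $\mathrm{CI}_2\in\mathcal I_\alpha(\Lambda(\beta))$ and*
$$E_fL(\mathrm{CI}_2)\le C\,L^*_\alpha(f,\Lambda(\beta))\quad\text{for all }f\in\Lambda(\beta).$$
*For $0<\beta<1$ and large $n$, a valid interval of fixed length $O(n^{-\beta/(2\beta+1)})$ has the same property.*

Theorems 1 and 3 give (1), and the four theorems together give the following.

**Corollary 1.** *Fix $\beta,M>0$ and $0<\alpha<\frac12$. Then $R_n(\Lambda(\beta,M))$ stays bounded as $n\to\infty$ if $\beta<1$ or $\beta$ is an integer. Otherwise it grows at least as fast as a positive power of $n$.*

## 4. Discussion

### 4.1. Adding smoothness to a shape constraint

The functions in Example 1 are convex and belong to $\Lambda(2,4)$. By Corollary 1 of Cai, Low and Xia (2013), their interval for convex functions has expected length $O(n^{-2/5})$ at each of them. Theorem 1 shows that on this family their interval, which ignores the Lipschitz bound, is minimax up to a logarithmic factor. The bound of order $\beta$ lowers the benchmark to $n^{-1/2}$ at each member, but at most a logarithmic part of that gain can be realized uniformly over the family.

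### 4.2. Remaining questions

The least favorable functions depend on $n$ and lie on the boundary of the Lipschitz class. The lower bounds therefore concern uniform adaptation, not the limit at one fixed function.

The upper bounds are proved only for the full class $\Lambda(\beta,M)$. We do not determine the exact exponent for its monotone and convex subclasses, the exact exponent for noninteger $\beta>2$, or the power of the logarithm in (1).

## 5. Proofs

### 5.1. Proof of Lemma 1

For $s\in I$ and $t\in J$ we have $\frac14\le t-s\le1$. Differentiation gives
$$\frac d{dt}F_0(T(t))=\gamma(t-T(t))^{\gamma-1}T'(t).$$
Together with the definition of $F_0$, this proves (i). Next,
$$D(T(u),t)=\gamma\int_u^t\big\{(x-T(u))^{\gamma-1}-(x-T(x))^{\gamma-1}\big\}\,dx.$$
The derivative of $s\mapsto(x-s)^{\gamma-1}$ lies between $1-\gamma$ and $16(1-\gamma)$, which proves (ii).

For (iii), both $I$ and $J$ have length at most $\frac14$, so $F_0$ has $\gamma$-Hölder constant at most $\gamma$ on each. The bound for $G$ therefore holds within each interval. For $s\in I$ and $t\in J$, part (i) and the hypotheses give $0\le G(t)-G(s)\le(t-s)^\gamma$.

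For $y\in I\cup J$, the function $x\mapsto|G(x)-G(y)|-|x-y|^\gamma$ is convex on the gap between $I$ and $J$ and nonpositive at its ends. It is thus nonpositive on the gap. Pairs inside the gap satisfy the bound by linearity, and constant extension preserves it. ∎

### 5.2. Proof of Lemma 2

Let $Q$ be the Chebyshev polynomial of degree $q$ transplanted to $[1/(4q^2),1]$, with extremal points $x_0,\dots,x_q$. Lagrange interpolation gives weights $w_j$ such that $P(0)=\sum w_jP(x_j)$ for every polynomial $P$ of degree at most $q$. The weights sum to one. They alternate in sign, as do the values $Q(x_j)=\pm1$, so
$$\sum|w_j|=|Q(0)|=\cosh\big(2q\operatorname{artanh}\tfrac1{2q}\big)\le\cosh(\log3)=\tfrac53.$$
Hence $\delta_0+\sum w_j^-\delta_{x_j}$ and $\sum w_j^+\delta_{x_j}$ have the same total mass, which is at most $\frac43$. Normalize them to obtain $\nu_0$ and $\nu_1$.

Their first $q$ moments agree, and all other moments differ by at most one. Expand the two mixture densities, divided by the standard normal density, in Hermite polynomials. By Cauchy–Schwarz their squared $L_1$ distance is at most
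$$\sum_{j>q}\frac{\lambda^{2j}}{j!}\le\sum_{j>q}\Big(\frac{e\lambda^2}j\Big)^j\le\sum_{j>q}e^{-2j}\le e^{-2q}.\qquad∎$$

### 5.3. Proof of Lemma 3

Adding the constant $\varepsilon$ to $f$ shows that $\kappa\ge1$. By convexity, $|h(0)|\le a+\kappa\|h\|_2$ for $h\in\Lambda(\beta)-f$. So, for either sign, the convex set
$$\{(h,y):\ h\in\Lambda(\beta)-f,\ y\le\pm h(0)-a\}$$
misses the open convex cone $\{y>\kappa\|h\|_2\}$ in $L_2\times\mathbb R$. Separating them gives $K_\pm$ with $\|K_\pm\|_2\le\kappa$ and
$$\pm h(0)-\int K_\pm h\le a\qquad\text{for }h\in\Lambda(\beta)-f.$$
The set $\Lambda(\beta)-f$ contains all polynomials of degree less than $p$, so the left side vanishes on them. By Taylor's formula it equals $\int A_\pm h^{(p)}$, where
$$A_\pm(t)=\pm S_p(t)-\int_t^{1/2}K_\pm(u)\frac{(u-t)^{p-1}}{(p-1)!}\,du.$$
These functions have the stated properties. ∎

### 5.4. Proof of Lemma 4

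Put $\ell=2^{-j}$, and let $h=g-f$ with $g\in\Lambda(\beta)$ and $\|\Pi_jh\|_2\le\varepsilon$. In this proof $c$ and $C$ do not depend on $C_0$, which is taken large.

If $\ell^\beta\le\sigma_j$, use (5) with $Q=0$, $y=1$ and $|h^{(\beta)}|\le2$. This gives $|h(0)|\le C\sigma_j$. Otherwise, in the notation of Lemma 3 with $p=\beta$,
$$a\le\ell^\beta/C_0,\qquad \kappa\sqrt\ell\le1/C_0.$$
In particular $4\ell\le\frac12$. Put $F=f^{(\beta)}$ and $B=A_++A_-$. Testing Lemma 3 with functions whose $\beta$th derivatives are the signs of $A_+$, $A_-$ and $B$ gives
$$\int(|A_\pm|-A_\pm F)\le a,\qquad\int(|B|-BF)\le2a.\tag{6}$$
All these integrands are nonnegative.

*Step 1: some derivative of $B$ stays away from zero.* On $U=[-4\ell,4\ell]$, the function $A_+-S_\beta$ differs from its Taylor polynomial of degree $\beta-1$ by at most $C\kappa\ell^{\beta-1/2}\le C\ell^{\beta-1}/C_0$. The same is true of $B$.

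By scaling, the $L_1(U)$ distance from $S_\beta$ to such polynomials is $c\ell^\beta$. Hence $\int_U|A_+|\ge c\ell^\beta$. By (6),
$$\int_U|B|\ge\int_UBF\ge\int_U|A_+|-2a\ge c\ell^\beta.$$
Choose $i\in\{0,\dots,\beta-1\}$ to maximize $|B^{(i)}(0)|(4\ell)^i$. The last display shows that the maximum is at least $c\ell^{\beta-1}$. For $|t|\le\ell$, Taylor's formula gives
$$|B^{(i)}(t)-B^{(i)}(0)|\le(e^{1/4}-1)|B^{(i)}(0)|+C\ell^{\beta-1-i}/C_0.$$
Thus $|B^{(i)}|\ge c\ell^{\beta-1-i}$ on $[-\ell,\ell]$.

*Step 2: replacement by a polynomial.* We use an elementary fact. If $\varphi^{(i)}\ge1$ on a compact interval, there are points $z_1,\dots,z_i$ in it such that $\prod_l(t-z_l)/i!$ lies between $0$ and $\varphi(t)$ throughout the interval.

This is clear for $i=0$. For $i\ge1$, let $z_1$ minimize $|\varphi|$. Then $\varphi-\varphi(z_1)$ lies between $0$ and $\varphi$, and
$$\frac{\varphi(t)-\varphi(z_1)}{t-z_1}=\int_0^1\varphi'(z_1+u(t-z_1))\,du\tag{7}$$
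has $(i-1)$th derivative at least $1/i$. The fact follows by induction.

We obtain $Q_1(t)=\pm\ell^{\beta-1-i}\prod_l(t-z_l)$ lying between $0$ and $CB$ on $[-\ell,\ell]$. Now apply the division (7) to $S_\beta$, successively at $z_1,\dots,z_i$. Since $|S_\beta^{(i)}|\le\ell^{\beta-1-i}$, this gives a polynomial $Q_0$ of degree less than $i$ with $|S_\beta-Q_0|\le|Q_1|$ on $[-\ell,\ell]$. For $i=0$ take $Q_0=0$. Both polynomials are $O(\ell^{\beta-1})$ there.

Each of the weights
$$w_\pm(t)=\chi(t/\ell)\{Q_1(t)\pm(S_\beta(t)-Q_0(t))\}$$
equals $B$ times a function with values in $[0,C]$. Since $Bh^{(\beta)}\le|B|-BF$, (6) gives $\int w_\pm h^{(\beta)}\le Ca$. By (5),
$$|h(0)|\le Ca+C\ell^{-1/2}\|\Pi_jh\|_2\le C\sigma_j.$$
Taking $C_0\ge C$ finishes the proof. ∎

### 5.5. Proof of Proposition 1

(i) For $f_\theta$, Lemma 1(iii) applies because $D\ge0$ and $\eta_\theta\ge0$. For $f_\theta+v$, take $\zeta=v^{(k)}$, which vanishes at the ends of $I$ and satisfies $|\zeta|\le b$. Its Lipschitz constant in Example 1, and its $\gamma$-Hölder constant in Example 2, are $O(q^{-2})$.

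We check the slack condition when $\min\theta_i\ge1/(4q^2)$. In Example 2 it holds because $\eta_\theta\ge b$ on all of $J$. In Example 1, $\zeta(s)<0$ only if $s=T(u)$ with $u$ in the middle third of $J_2$. For such $s$ there are two cases.

- If $t\in C_2\cup\dots\cup C_{N-1}$, then $\eta_\theta(t)\ge b$.
- Otherwise $|t-u|\ge\frac1{50}$, and Lemma 1(ii) gives $D(s,t)\ge c\ell\ge b$ for large $n$.

In Example 1 the derivatives of $f_\theta$ and $f_\theta+v$ are positive and nondecreasing, by Lemma 1(i) and the choice of $c_1$. In Example 2 the shape constraints were arranged by adding a quadratic.

(ii) Let $g\in\Lambda(\beta)$, $h=g-f_\theta$ and $H=h^{(k)}$. The Lipschitz bound on $g$ implies
$$H(s)\ge H(t)-D(s,t)-\eta_\theta(t),\qquad s\in I,\ t\in J.\tag{8}$$
In both examples $T$ is affine on $J_2$. Let $L_0$ be the length of $T(J_2)$. We claim that every weight $0\le w\le\bar w$ satisfies
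$$\int_{T(J_2)}wH\ge-C\bar wL_0\big(\ell^{-k}\|h\|_2+L_0\ell\big).\tag{9}$$

On each plateau with $\theta_i=0$, place a rescaled copy of a fixed smooth, compactly supported probability density. Let $\pi_j$ be the average of these densities over block $j$. On its support $\eta_\theta=0$. For $u,t$ in the same block, Lemma 1(ii) gives $D(T(u),t)\le CL_0/N_1^2\le CL_0\ell$. Averaging (8) therefore gives
$$H(T(u))\ge\int\pi_jH-CL_0\ell\qquad\text{for }u\text{ in block }j.$$
Let $m_j\le\bar wL_0/N_1$ be the integral of $w$ over the image of block $j$, and put $\pi=\sum m_j\pi_j$. Since $\theta$ is good, $\pi$ has mass at most $2\bar wL_0/N$ in each cell. Hence $|\pi^{(k)}|\le C\bar wL_0\ell^{-k}$. Integrating $\int\pi H$ by parts $k$ times proves (9).

*Example 1.* Let $w$ be the tent function on $[-r,\ell+r]$ with peak $w(0)=1$. Then
$$\int_{-r}^0wH=h(0)-\frac1r\int_{-r}^0h,\qquad\int_0^{\ell+r}wH=\frac1{\ell+r}\int_0^{\ell+r}h-h(0).\tag{10}$$
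For $t\in J_1\cup J_3$, (8) gives $H(T(t))\ge H(t)$. On each of these two intervals, $(w\circ T)|T'|$ has bounded Lipschitz constant and vanishes at both endpoints. Integration by parts gives, for $i=1,3$,
$$\int_{T(J_i)}wH\ge\int_{J_i}(w\circ T)|T'|\,H\ge-C\|h\|_2.$$
By (9), $\int_0^\ell wH\ge-C(\|h\|_2+\ell^3)$. Substituting these bounds in (10) yields $|h(0)|\le C(\|h\|_2+\ell^3)$. Since $\ell^3\le\varepsilon$ for large $n$, this proves (ii).

*Example 2.* Apply (9) to the nonnegative weights $\chi(s/r)\{r^{k-1}\pm S_k(s)\}$, and then use (5). This gives
$$|h(0)|\le C\big\{(r^{-1/2}+r^k\ell^{-k})\|h\|_2+r^{k+1}\ell\big\}.$$
By the choice of $r$, we have $r^k\ell^{-k}=r^{-1/2}$ and $r^{k+1}\ell\le r^{-1/2}\ell^{k+5/3}$. Finally, $\ell^{k+5/3}\le\varepsilon$ for large $n$, because $k+\frac53>\beta+\frac12$. ∎

### 5.6. Proof of Theorems 1 and 2

Use Example 1 for Theorem 1 and Example 2 for Theorem 2. Let $\mathcal G_n$ consist of the $f_\theta$ for which $\theta$ is good and has all coordinates in the support of $\nu_0$. By (2) and Proposition 1, every $f\in\mathcal G_n$ satisfies
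$$L^*_\alpha(f,\mathcal F)\le L^*_\alpha(f,\Lambda(\beta))\le C\varepsilon r^{-1/2}.$$
Substituting the values of $r$ gives the two stated bounds on the benchmark.

Let $P_0$ be the law of $Y$ when the drift is $f_\theta$ and the $\theta_i$ are independent with law $\nu_0$. Let $P_1$ be its law when the drift is $f_\theta+v$ and the $\theta_i$ are independent with law $\nu_1$. All these drifts belong to $\mathcal F$.

The functions $v,\Psi_2,\dots,\Psi_{N-1}$ have disjoint supports. By (4), the coordinates of $dY$ along them are sufficient, and they are independent under both mixtures. Lemma 2 gives
$$\|P_0-P_1\|_{\mathrm{TV}}\le Ne^{-q}+\|v\|_2/\varepsilon\le N/n+C\lambda/q^2\longrightarrow0.$$

Let $\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)$. It contains $f_{\mathbf0}(0)$ with $P_0$-probability at least $1-\alpha$, and it contains $f_{\mathbf0}(0)+v(0)$ with $P_1$-probability at least $1-\alpha$. Hence
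$$P_0\{L(\mathrm{CI})\ge v(0)\}\ge1-2\alpha-o(1),$$
uniformly in $\mathrm{CI}$. Under the first prior, Hoeffding's inequality shows that $\theta$ fails to be good with probability at most $N_1e^{-cN_1}=o(1)$. So for large $n$ some $f\in\mathcal G_n$ has $E_fL(\mathrm{CI})\ge(\frac12-\alpha)v(0)$. The values of $v(0)$ in the two examples complete the proof. ∎

### 5.7. Proof of Theorem 3

The family $\mathcal D$ has fewer than $2n$ members. A union bound gives $P_f(f\notin\widehat{\mathcal C})\le1/n$ for large $n$, which proves coverage.

Any difference $h$ of two members of $\widehat{\mathcal C}$ satisfies
$$\Big|\int_Uh\Big|\le2\tau|U|^{1/2},\qquad U\in\mathcal D.\tag{11}$$
Comparing $h(0)$ with its mean over $[-\ell,\ell]$, for a dyadic $\ell\asymp\tau^{2/3}$, gives $|h(0)|\le2\ell^\beta+2\tau\ell^{-1/2}$. Thus $L(\mathrm{CI}_1)\le C\tau^{2/3}$ always.

Take $a,\kappa,A_\pm$ from Lemma 3 with $p=1$. By (2), it is enough to prove that
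$$|h(0)|\le C\kappa\tau^{4/5}\tag{12}$$
whenever $h=g-f$ satisfies (11) and $g\in\Lambda(\beta)$. The preceding paragraph covers $\kappa>\tau^{-2/15}$, so assume $\kappa\le\tau^{-2/15}$.

Let $\ell$ now be the largest power of two not exceeding $\tau^{2/5}\kappa^{-2}$, and put
$$\delta=(40\kappa)^{-2},\qquad\rho=128\kappa\ell,\qquad\Delta=2\rho/\delta.$$
Uniformly in the allowed $\kappa$, for large $n$,
$$\ell\ge2/n,\qquad\rho\le\delta/2,\qquad\rho\Delta\asymp\tau^{4/5},\qquad a=o(\rho\Delta),\qquad a=o(\delta^2).\tag{13}$$

Write $F=f'$. For an open set $U\subset(-\frac12,\frac12)$, consider the extensions of McShane (1934),
$$F^U(s)=\min_{t\notin U}\{F(t)+|s-t|^\gamma\},\qquad F_U(s)=\max_{t\notin U}\{F(t)-|s-t|^\gamma\}.$$
Both belong to $\Lambda(\gamma)$ and equal $F$ outside $U$, and $F_U\le F\le F^U$. We shall also use
$$x^\gamma+y^\gamma-(x+y)^\gamma\ge(2-2^\gamma)\min(x,y)^\gamma,\qquad x,y\ge0,\tag{14}$$
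which holds because the left side is nondecreasing in each variable. It implies $F^U(s)-F_U(s)\ge(2-2^\gamma)\operatorname{dist}(s,U^c)^\gamma$.

*Step 1: $B=A_++A_-$ is bounded away from zero near the origin.* The function $A_+$ has a jump of size one at $0$ and varies by at most $\kappa\sqrt\delta=\frac1{40}$ on each of $(-\delta,0)$ and $(0,\delta)$. On one of these intervals, say $U$, it therefore has constant sign and $|A_+|\ge0.45$. Also $|B-B(0)|\le\frac1{20}$ on $[-\delta,\delta]$.

Suppose that $|B(0)|<\frac14$. Then on $U$ the function $A_-$ has the opposite sign to $A_+$, and $|A_-|\ge0.15$. In Lemma 3, test the positive one with $g'=F^U$ and the negative one with $g'=F_U$. Adding the results gives
$$c\,\delta^{1+\gamma}\le0.15\int_U(F^U-F_U)\le2a,$$
contrary to (13). Thus $|B(0)|\ge\frac14$.

Changing the signs of $f,g,B$ if necessary, assume $B(0)>0$, and divide $B$ by $B(0)$. Then $B(\pm\frac12)=0$ and
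$$B\ge\tfrac45\text{ on }[-\delta,\delta],\qquad\|B'\|_2\le8\kappa,\qquad\int B\,(G-F)\le8a\ \text{ for all }G\in\Lambda(\gamma).\tag{15}$$

*Step 2: the origin has many nearly saturated partners.* Put $\varphi(t)=F(t)+|t|^\gamma$ and $\mu=\min_{|t|\ge\delta}\varphi(t)$. For $|s|\le\rho$ and $|t|\ge\delta$,
$$\big||t-s|^\gamma-|t|^\gamma\big|\le\Delta.\tag{16}$$
So $|F^{(-\delta,\delta)}-\mu|\le\Delta$ on $[-\rho,\rho]$. Using $G=F^{(-\delta,\delta)}$ in (15), we obtain
$$F\le\mu+\Delta\text{ on }[-\rho,\rho],\qquad\int_{-\rho}^\rho(\mu-\Delta-F)_+\le10a.\tag{17}$$

Next take $G(t)=\max\{F(t),\ \mu+2\Delta-(|t|-\rho)_+^\gamma\}$, and let
$$E=\{t:\ |t|\ge\delta,\ \varphi(t)\le\mu+3\Delta\}.$$
The nonnegative function $G-F$ is at least $\Delta$ on $[-\rho,\rho]$, and is at most $3\Delta1_E$ for $|t|\ge\delta$. With $B^-=\max(-B,0)$, (15) gives
$$\tfrac85\rho\Delta-3\Delta\int_EB^-\le8a.$$
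By (13), $\int_EB^-\ge\rho/2$ for large $n$.

*Step 3: there is a long interval of such partners.* Let $V=\{B<0\}$ and $Z=F-F_V\ge0$. Using $G=F_V$ in (15) gives $\int B^-Z\le8a$.

Let $t_1<t<t_2$ lie in one component of $V$, and let $s\notin V$ attain the maximum defining $F_V(t)$. Put $P(u)=|s-u|^\gamma-|u|^\gamma$. Since $F(s)\le F(t_i)+|s-t_i|^\gamma$,
$$\varphi(t)\le Z(t)+\varphi(t_i)+P(t_i)-P(t),\qquad i=1,2.$$
The interval $[t_1,t_2]$ contains neither $0$ nor $s$, so $P$ is monotone on it. Hence $\varphi(t)\le Z(t)+\max_i\varphi(t_i)$.

In each component of $V$ take the convex hull of the points of $E$, and let $E^*$ be the union of these hulls. We have shown that
$$0\le\varphi-\mu\le3\Delta+Z\quad\text{on }E^*.\tag{18}$$

For $y>0$, let $\mathcal U_y$ be the collection of nonempty intersections of $E^*$ with the components of $\{B<-y\}$. Its members are intervals. Their number is at most the number of solutions of $B=-y$, so the coarea formula gives
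$$\int_0^\infty\#\mathcal U_y\,dy\le\int|B'|\le8\kappa.$$
By Fubini's theorem,
$$\int_0^\infty\sum_{U\in\mathcal U_y}|U|\,dy=\int_{E^*}B^-\ge\frac\rho2,\qquad\int_0^\infty\sum_{U\in\mathcal U_y}\Big(\int_UZ\Big)dy\le8a.$$
Intervals shorter than $4\ell$ contribute at most $32\kappa\ell=\rho/4$ to the first of these two integrals. Consequently some member $U$ has length at least $4\ell$ and mean of $Z$ at most $32a/\rho$.

Up to endpoints, $U$ contains a dyadic interval $U_0$ with $|U_0|\ge|U|/4\ge\ell$. The mean of $Z$ on $U_0$ is at most $128a/\rho\le\Delta$. By (18), the mean of $\varphi-\mu$ on $U_0$ is at most $4\Delta$.

*Step 4: conclusion.* Let $\pi$ be the symmetric triangular probability density on $U_0$. Then $\int\pi\varphi\le\mu+8\Delta$. Integration by parts and (11) give $|\int\pi h'|\le C\tau\ell^{-3/2}$.

For $|s|\le\rho$ and $t\in U_0$, the Lipschitz bound on $g$ and (16) give $g'(s)\le h'(t)+\varphi(t)+\Delta$. Averaging over $t$ with density $\pi$,
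$$g'(s)\le\mu+9\Delta+C\tau\ell^{-3/2}.$$
Combined with (17), this gives
$$\int_{-\ell}^\ell(h')_+\le C(\ell\Delta+\tau\ell^{-1/2}+a)\le C\kappa\tau^{4/5}.$$
Finally,
$$\frac1\ell\int_0^\ell h-\int_0^\ell(h')_+\le h(0)\le\frac1\ell\int_{-\ell}^0h+\int_{-\ell}^0(h')_+.$$
Another use of (11) proves (12). ∎

### 5.8. Proof of Theorem 4

Let $\beta$ be an integer and $a=\omega(\varepsilon,f,\Lambda(\beta))$. The variables $X_j=4\|\Pi_j\,dW\|_2+3$ are independent and identically distributed, with Gaussian tails. By the definition of $\hat f_j$,
$$\|\Pi_j(\hat f_j-f)\|_2\le(2\|\Pi_j\,dW\|_2+1)\,\varepsilon.$$
For any $g_1,g_2\in\Lambda(\beta)$, convexity gives
$$|g_2(0)-g_1(0)|\le\omega_j(g_1)\max\{1,\|\Pi_j(g_2-g_1)\|_2/\varepsilon\}.$$
These two bounds and the triangle inequality yield
$$|\hat f_j(0)-f(0)|\le X_j\,\omega_j(\hat f_j),\qquad X_j^{-1}\omega_j(f)\le\omega_j(\hat f_j)\le X_j\,\omega_j(f).\tag{19}$$

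Let $j_*$ be the first $j$ with $\sigma_j\ge C_0a$. Since $a\ge\varepsilon$, we have $\sigma_{j_*}\le\sqrt2\,C_0a$. Choose $t_1$ so that $P(C_0X_1>t_1)\le\frac14$. By Lemma 4, (19) and independence,
$$P_f(\hat\jmath\ge j_*+l)\le4^{-l},\qquad l\ge0.$$
Hence $E_f\sigma_{\hat\jmath}\le Ca$. By (2), this proves the length bound for any fixed $t_2$.

If $\hat\jmath=j$ and the interval fails to cover, then $X_j>t_2$ by (19). For $j\ge j_*$ we use the independence of $X_j$ and the event $\{\hat\jmath\ge j\}$. For $j=j_*-l$ with $l\ge1$, stopping at $j$ implies $a\le\omega_j(f)\le X_jt_1\sigma_j$, and so $X_j\ge c2^{l/2}$. Therefore
$$P_f(f(0)\notin\mathrm{CI}_2)\le\tfrac43P(X_1>t_2)+\sum_{l\ge1}P\big(X_1\ge\max\{t_2,c2^{l/2}\}\big).$$
The right side does not depend on $f$ or $n$, and is below $\alpha$ when $t_2$ is large.

Now let $0<\beta<1$, and assume without loss of generality that $f(0)=0$. Put
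$$u_\pm(t)=|t|^\beta\pm f(t)\ge0,\qquad\ell=\varepsilon^{2/(2\beta+1)},\qquad b=(1-2^{\beta-1})\ell^\beta.$$
By the Lipschitz bound and (14), $u_+(s)+u_-(t)\ge2b$ whenever $|s|,|t|\ge\ell$. So for at least one sign the set $\{u_\pm<b\}$ lies in $[-\ell,\ell]$. For that sign let
$$g=f\pm(b-u_\pm)_+=\pm\max\{\pm f,\ b-|t|^\beta\}.$$
Then $g\in\Lambda(\beta)$, $|g(0)|=b$ and $\|g-f\|_2^2\le2\ell b^2\le\varepsilon^2$. By (2), $L^*_\alpha(f,\Lambda(\beta))\ge c\,n^{-\beta/(2\beta+1)}$ for every $f\in\Lambda(\beta)$, which proves the last assertion. ∎

## References

Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* **43** 2086–2101.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32** 1805–1840.

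Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37** 2597–2625.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* **23** 525–550.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** 498–527.

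Kwon, K. and Kwon, S. (2020). Adaptive inference in multivariate nonparametric regression models under monotonicity. arXiv:2011.14219.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

McCann, R. J. (1999). Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. Ser. A* **455** 1341–1380.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
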